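# Communication Below the Three-Nested-Loops Bound for Partitioned Local Depths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned local depths (PaLD) convert the pairwise distances among $n$ points into a matrix of cohesion values. With a cache of $M$ words, the best published algorithm performs $\Theta(n^3)$ operations and moves about $5.7n^3/\sqrt M$ words, within a constant factor of the three-nested-loops lower bound. We give two deterministic algorithms that can go below this bound.

The first replaces distances by short rank codes. For words of $w\ge2\log n$ bits and $w^2\le M\le n^2$, it performs $O(n^3/\log M)$ operations and moves $O\big(n^3\sqrt{\log M/(wM)}+n^2\big)$ words. For $M\ge w^6$ we prove this communication cost optimal among additive algorithms. These keep reciprocal focus sizes one per word and only add them, but may encode the distances and adapt their schedule arbitrarily.

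The second combines fast rectangular matrix multiplication with cache-efficient triangle enumeration. For $M=n^\mu$ and every fixed $0<\mu<4\sqrt3-6\approx0.928$, it moves polynomially fewer than $n^3/\sqrt M$ words. At $M=n^{3/4}$ the exponent falls from $2.625$ to $2.553$.

## 1 Introduction.

Partitioned local depths, introduced by Berenhaut, Moore and Melvin [8], describe community structure through comparisons of distances within triplets of points. The computation has two passes. One counts the points in the local focus of each pair, and the other sums reciprocals of these counts to obtain cohesion.

Devarakonda and Ballard [11] analyzed the operation count $F$ and the number $W$ of words moved between main memory and a cache of size $M$. Their pairwise and triplet algorithms both attain $W=O(n^3/\sqrt M)$, and they derive a matching lower bound from the three-nested-loops (3NL) framework [4]. That bound assumes that distances are read as full words and that the terms of each sum are formed individually. We show that each assumption costs something. Table 1 summarizes the results.

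| Algorithm | $F$ | $W$ | Range |
|---|---|---|---|
| Pairwise [11] | $\approx3n^3$ | $\approx5.7\,n^3/\sqrt M$ | |
| Triplet [11] | $\approx1.33n^3$ | $\approx9.4\,n^3/\sqrt M$ | |
| Coded | $O(n^3)$ | $\le3.9\,n^3/\sqrt M+O(n^2)$ | $w^2\le M\le n^2$ |
| Coded, tabulated | $O(n^3/\log M)$ | $O\big(n^3\sqrt{\log M/(wM)}+n^2\big)$ | $w^2\le M\le n^2$ |
| Any additive algorithm | | $\Omega\big(n^3\sqrt{\log M/(wM)}+n^2\big)$ | $w^6\le M\le n^2$ |
| Split | $O(n^{e(\mu)+\mu/2+\varepsilon})$ | $O(n^{e(\mu)+\varepsilon})$, with $e(\mu)<3-\mu/2$ | $M=n^\mu$, $0<\mu<4\sqrt3-6$ |

*Table 1: Costs for large $n$, distinct distances, and words of $w\ge2\log n$ bits. Ties change only constants. The exponent $e(\mu)$ is given in Theorem 4.7.*

Section 3 presents our two algorithms. The *coded* algorithm exploits the fact that a cache block needs only $O(\log M)$ bits about each distance. The *split* algorithm recursively halves the pairs by distance. It treats triangles that meet both halves by matrix multiplication and enumerates the others once the graph is sparse.

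Section 4 contains the analysis. We first determine the communication complexity of additive algorithms, a class that contains both blocked algorithms of [11]. For $w=\Theta(\log n)$ and $w^6\le M\le n^2$ it is $\Theta\big(n^3/\sqrt{M\log_M n}+n^2\big)$. Thus coding saves an unbounded factor when $M=n^{o(1)}$, while no additive algorithm saves more than a constant factor when $M=n^{\Omega(1)}$. We then prove that the split algorithm saves a polynomial factor in the range stated in Table 1. Section 5 extends the tight bound to shared memory. All results are theoretical, and we report no implementation.

## 2 Background.

Let $D=(d_{xy})$ be a symmetric distance matrix with zero diagonal. The *local focus* of $x$ and $y$ consists of the points $z$ with $\min(d_{xz},d_{yz})\le d_{xy}$, and $u_{xy}$ is its size. In the formulation of [11], cohesion is
$$c_{xz}=\frac1{n-1}\sum_{y\ne x}\frac{\mathbb I[d_{xz}\le d_{xy}]\;\mathbb I[d_{xz}\le d_{yz}]}{u_{xy}}.$$

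Like the optimized algorithms of [11], we assume that distinct pairs have distinct positive distances. For a weight matrix $R$ and $x\ne z$, define
$$\mathcal K(R)_{xz}=\sum_{y\notin\{x,z\}}r_{xy}\;\mathbb I[d_{xz}<d_{xy}]\;\mathbb I[d_{xz}<d_{yz}].\tag{1}$$
This is a sum over the triangles whose shortest side is $xz$. With all weights equal to one, it gives $u_{xz}=n-\mathcal K(\mathbf 1)_{xz}$. With $r_{xy}=1/((n-1)u_{xy})$, it gives $c_{xz}=\mathcal K(R)_{xz}$, while $c_{xx}=\sum_{y\ne x}r_{xy}$. So PaLD consists of two evaluations of (1) and $O(n^2)$ further work.

Ties cost only a constant factor, since our algorithms use only the order of the pairs. Take three copies of the points, one for each of the roles $x,y,z$, and put nonzero weights only between the first two. Breaking ties by role and then by index makes either inequality in (1) strict or weak as desired.

Other algorithmic work on PaLD treats a nearest-neighbor approximation [6] and online queries after cubic preprocessing [13]. The sum (1) is a weighted relative of the dominance and min–max products, and we use the bucketing idea of Matoušek [18] and its rectangular form due to Yuster [23]. With current multiplication bounds, Yuster's method has time exponent about $2.589$ for dominance [21]. Duan and Pettie's min–max algorithm [12], which also partitions entries by value, has exponent $21/8$. Uznański [22] recently lowered this by an unspecified positive constant. These results concern time, whereas our exponent $e(\mu)$ concerns communication. It is always below $21/8$, and is below $2.585$ for $\mu\ge1/2$.

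The split algorithm also uses the degree threshold of Alon, Yuster and Zwick [1] and ideas from external-memory triangle enumeration [15, 20]. The coded algorithm uses subset tables in the manner of the Four Russians [3]. Packing short ranks into words is familiar from shortest-path algorithms [9], and communication bounds for operands of different fixed precisions appear in [10].

## 3 PaLD Algorithms Design.

Both algorithms evaluate (1). All logarithms have base two.

### 3.1 Coded Algorithm.

Put
$$P=\min(n,\lceil M^{3/4}\rceil),\qquad \lambda=\lceil\log(P+1)\rceil,\qquad \eta=\lambda/w.$$
Divide the points into $\lceil n/P\rceil$ *panels* of at most $P$ points. For a panel $\mathcal Q$, define the $\lambda$-bit code
$$\kappa_{\mathcal Q}(x,y)=|\{v\in\mathcal Q:d_{xv}<d_{xy}\}|.$$
For $z\in\mathcal Q$ we have
$$d_{xz}<d_{xy}\iff\kappa_{\mathcal Q}(x,z)<\kappa_{\mathcal Q}(x,y).\tag{2}$$
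Indeed, the code is monotone in the distance, and if $d_{xz}<d_{xy}$, then $z$ is counted by the second code but not the first.

**Algorithm 1 (coded).** For each ordered pair of panels $\mathcal P,\mathcal Q$:

1. Compute $\kappa_{\mathcal Q}(x,y)$ and $\kappa_{\mathcal P}(z,y)$ for all $x\in\mathcal P$, $z\in\mathcal Q$ and all $y$.
2. Cut $\mathcal P$ into blocks $\mathcal X$ of $a$ points and $\mathcal Q$ into blocks $\mathcal Z$ of $b$ points, allowing a shorter last block. For each block and each $y$, pack the codes contiguously.
3. For each *tile* $\mathcal X\times\mathcal Z$, keep in cache an accumulator and the two codes $\kappa_{\mathcal Q}(x,z),\kappa_{\mathcal P}(z,x)$ for every entry. For each $y$, read the two packed code vectors and the weights $r_{xy}$, $x\in\mathcal X$. Update the accumulators using (2) for both comparisons. Write the tile after the last $y$.

No weights are read in the first pass.

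The *tabulated* variant handles $f=\lfloor\frac12\log M\rfloor$ values of $y$ together. Once per tile, sort each row by $\kappa_{\mathcal Q}(x,z)$ and each column by $\kappa_{\mathcal P}(z,x)$. Given a group of values $y$ and a row $x$, sort the $f$ codes $\kappa_{\mathcal Q}(x,y)$ and merge them with the sorted row. Maintaining an $f$-bit mask during the merge yields, for every $z$, the set of $y$ in the group with $d_{xz}<d_{xy}$. The same sweep over columns gives the masks for $d_{xz}<d_{yz}$.

Now, one row at a time, tabulate all $2^f$ subset sums of the group's weights $r_{xy}$, using one addition per sum. Each entry is updated with one intersection of masks, one lookup and one addition.

### 3.2 Split Algorithm.

Regard a set $E$ of pairs as a graph. To *process* a triangle with shortest side $xz$ and third vertex $y$ means to add $r_{xy}$ to output $(x,z)$ and $r_{zy}$ to output $(z,x)$. Processing each triangle of the complete graph once computes (1).

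For matrices $A,B$ and an edge $vv'\in E$, define the *suffix product*
$$(A\triangleright B)_{vv'}=\sum_{y:\ vy\in E,\ d_{vy}>d_{vv'}}A_{vy}B_{yv'}.$$
Split $E$ into its shorter half $E^-$ and longer half $E^+$, with adjacency matrices $I^-$ and $I^+$. A triangle that meets both halves has its shortest side $xz$ in $E^-$. Either $yz\in E^+$, or else $yz\in E^-$ and $xy\in E^+$. In each case one comparison in (1) is automatic. These triangles therefore contribute exactly
$$(R\triangleright I^+)_{xz}+\big(I^-\triangleright(R\circ I^+)^{T}\big)_{zx}\tag{3}$$
to output $(x,z)$, where $\circ$ is the entrywise product.

To evaluate a suffix product, sort the edges at each vertex $v$ by length and cut the list into *chunks* of $g$ edges. For each chunk, form a row that holds $A_{vy}$ for edges $vy$ in later chunks at $v$, and zero elsewhere. Multiply the matrix of these rows by $B$. Then $(A\triangleright B)_{vv'}$ is one entry of this product plus at most $g$ terms from the chunk containing $vv'$.

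**Algorithm 2 (split).** The parameters are $g$ and a depth $J$. Start with all pairs at depth $0$. On a graph $E$ at depth $j$:

1. If $j=J$, process all triangles by Lemma 4.6 and return.
2. Mark the vertices of degree less than $g$. Process every triangle with a marked vertex by examining pairs of edges at marked vertices, assigning it to its first marked vertex. Delete the marked vertices.
3. Split the remaining edges into $E^-$ and $E^+$. Add (3) to output $(x,z)$ for both orientations of each edge $xz\in E^-$.
4. Recurse on $E^-$ and $E^+$ at depth $j+1$.

Above depth $J$, each triangle is handled in step 2, in step 3, or in exactly one recursive call. The algorithm is therefore correct by induction.

## 4 Sequential Algorithm Analysis.

We use the two-level model of [11], with a fast memory of $M$ words and an unbounded slow memory. The cost $W$ counts single-word loads and stores. The cost $F$ counts all other instructions, including integer ones. In particular, a step of $T$ instructions can always be executed with $O(T)$ transfers. A word has $w\ge2\log n$ bits and can hold a distance, a weight or a partial sum. We assume $M\le n^2$ and that $n$ is sufficiently large.

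### 4.1 Communication Lower Bounds.

A lower bound that applies to Algorithm 1 must allow compressed distances, shared partial sums and data-dependent schedules.

**Definition.** In an *additive algorithm*, each word is either a *control word* of $w$ arbitrary bits or a *numerical word*, which is a formal sum of the symbols $r_{xy}=r_{yx}$.

- Numerical words may be zeroed, copied, added, loaded and stored, but not inspected.
- The *state* is the content of fast memory, including the program counter, with each numerical word replaced by a placeholder. The next instruction, its addresses and any control word it computes are an arbitrary fixed function of the state.
- Initially fast memory has no numerical words. Slow memory holds the symbols, one per word, and any number of control words that may depend arbitrarily on $D$.
- At termination, a write-only and initially blank cell for each $(x,z)$, $x\ne z$, holds the formal sum (1).

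Thus the first pass and all preprocessing of $D$ are free. Every additive algorithm has $W\ge n(n-1)$. An algorithm that forms its own $O(n^2)$ reciprocals and updates the output in place fits the definition after $O(n^2)$ extra transfers. Multiplication by a 0/1 mask is a conditional addition. Hence the definition covers both blocked algorithms of [11] and both variants of Algorithm 1. It excludes subtraction of weights and packing several weights into a word.

**Theorem 4.1.** *Let $w\ge2\log n$ and $w^6\le M\le n^2$. For every additive algorithm there is an $n$-point metric, with distinct integer distances below $n^2$, on which*
$$W=\Omega\left(n^3\sqrt{\frac{\log M}{wM}}+n^2\right)\qquad\text{and}\qquad F\log M+W\log n=\Omega(n^3).$$

We cut the execution into segments, following [14, 16], and count their possible behaviors, as is done for sparse matrix–vector products in [7]. The use of matrices without large all-one rectangles and the counting argument for $F$ are classical for addition circuits; see [17]. The new ingredient is a potential that charges for close comparisons at $\Theta(\log M)$ scales. It yields the factor $\sqrt{\log M}$.

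**The input.** Choose disjoint sets $X,Y,Z$ of $m=\lfloor n/3\rfloor$ points. Call the elements of $X$ *rows* and those of $Z$ *columns*. Give the pairs in $X\times Z$ keys $\theta_{xz}$ uniform on $[1/2,3/4)$, and the pairs in $Y\times Z$ keys $\xi_{yz}$ uniform on $[0,1]$, all independent. Give the other pairs distinct keys greater than one.

Let the distance of a pair be $\binom n2$ plus the rank of its key. All distances lie within a factor of two, so they form a metric. For $(x,y,z)\in X\times Y\times Z$, the symbol $r_{xy}$ occurs in output $(x,z)$ exactly when $\xi_{yz}>\theta_{xz}$. Call such a triple *active*, and call a set active if all its triples are. Given $\theta$, a triple is active with probability between $1/4$ and $1/2$.

Put
$$L=\lfloor\tfrac1{12}\log M\rfloor,\qquad h=\lceil3\log n\rceil,\qquad q=2^Lh.$$
For $2\le\ell\le L$, a triple is *$\ell$-close* if $0<\xi_{yz}-\theta_{xz}\le2^{-\ell}$. Given $\theta$, this has probability $2^{-\ell}$. Define the potential
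$$\phi(x,y,z)=\sum_{\ell=2}^L2^\ell\,\mathbb I[(x,y,z)\text{ is $\ell$-close}]<2^{L+1},$$
and extend it to sets by summation.

A *box* is a set $\{x\}\times S\times T\subseteq X\times Y\times Z$. A column $z$ is *crowded* for $G\subseteq X$ if, for some $2\le\ell\le L$, an interval of length $2^{-\ell}$ contains more than $48q2^{-\ell}$ of the keys $\theta_{xz}$, $x\in G$.

**Lemma 4.2.** *With probability $1-o(1)$:*

*(a) $\phi(X\times Y\times Z)\ge m^3(L-1)/2$;*

*(b) no active box has $|S|,|T|\ge h$;*

*(c) every set $G$ of at most $q$ rows has fewer than $q$ crowded columns.*

*Proof.* (a) Given $\theta$, the total is a sum of $m^2$ independent variables, one for each $(y,z)$. Each has mean $m(L-1)$ and lies in $[0,m2^{L+1}]$. The variance of the total divided by its squared mean is at most $2^{L+1}/m^2=o(1)$, so Chebyshev's inequality applies.

(b) A union bound gives failure probability at most $m^{2h+1}2^{-h^2}=o(1)$.

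(c) Fix $G$ and $z$, and cut $[1/2,3/4)$ into half-open cells of length $2^{-L}$. A cell contains at most $4h$ keys in expectation, so it contains $24h$ or more with probability at most $(e/6)^{24h}\le2^{-24h}$. An interval of length $2^{-\ell}$ meets at most $2^{L-\ell+1}$ cells. Hence $z$ is crowded with probability at most $2^{L-24h}\le n^{-3}$. Columns are independent, so a union bound over $G$ and sets of $q$ columns gives $n^qn^qn^{-3q}=o(1)$. ∎

The next lemma limits the potential that a few partial sums can cover in one row.

**Lemma 4.3.** *With probability $1-o(1)$, the following holds for every row $x$, every $k\ge1$, and all sets $S_1,\dots,S_k\subseteq Y$ and $T_1,\dots,T_k\subseteq Z$ of size at most $h$. The union of those boxes $\{x\}\times S_i\times T_j$ that are active has potential at most $8Lk^2+2qhk$.*

*Proof.* Fix $\theta$, $x$, $k$, the sets and a level $\ell$. Let $Q$ be the number of $\ell$-close triples in the union. For $H\subseteq[k]^2$, let $\Sigma_H$ be the union of the boxes indexed by $H$, and put
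$$V_H=\mathbb I[\Sigma_H\text{ is active}]\cdot\big(2^{\ell-1}\big)^{\#\{\ell\text{-close triples in }\Sigma_H\}}.$$
Distinct triples of row $x$ involve independent keys $\xi_{yz}$. Each contributes a factor of expectation at most $\frac12+2^{-\ell}2^{\ell-1}=1$, so $\mathbb E V_H\le1$.

Let $\rho=2^{2-\ell}\le1$. Choosing one active box for each of the $Q$ triples gives a set $H$ with $|H|\le Q$ and $\rho^{|H|}V_H\ge2^Q$. Therefore
$$\mathbb E\,2^Q\le\sum_H\rho^{|H|}=(1+\rho)^{k^2}\le2^{2\rho k^2}.$$
By Markov's inequality, $Q\le2\rho k^2+kh^2$ except with probability $2^{-kh^2}$.

There are at most $nL\,n^{2kh}\le nL\,2^{2kh^2/3}$ choices of $x$, $\ell$ and the sets. The failure probabilities, summed also over $k$, total $o(1)$. Multiplying the bound on $Q$ by $2^\ell$ and summing over $\ell$ proves the lemma. ∎

**Segments.** Cut an execution after every $M$th transfer. The *entries* of a segment are the $M$ words in fast memory at its start and the slow-memory words it loads. Its *exits* are the $M$ words in fast memory at its end and the slow-memory words it writes. Together these are at most $4M$ *ports*.

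The *view* of a segment is its initial state and the sequence of words loaded, with placeholders for numerical words. There are at most $(2^w+1)^{2M}\le2^{3Mw}$ views. The view determines all instructions of the segment. It therefore determines which entries *feed* which exits by remaining in, being copied in, or being added in fast memory.

A *labeling* gives some of the ports a row and a set of size at most $h$. The set lies in $Y$ for an entry and in $Z$ for an exit. A view and a labeling *cover* the union of all boxes $\{x\}\times S\times T$ such that an entry labeled $(x,S)$ feeds an exit labeled $(x,T)$.

**Lemma 4.4.** *Fix an additive algorithm. With probability $1-o(1)$, the following holds for every view and every labeling of $k$ ports that uses at most $q$ rows. If the covered set $\Sigma$ is active, then*
$$\phi(\Sigma)=O(qMw+kqh^2+kq^2).$$

*Proof.* Fix $\theta$ satisfying Lemma 4.2(c), a view, and a labeling with row set $G$. The entry labels contain at most $kh$ pairs $(x,y)$. Triples of $\Sigma$ in columns crowded for $G$ therefore have total potential at most $kh\cdot q\cdot2^{L+1}=2kq^2$. Remove them, leaving a set $\Sigma'$ that does not depend on $\xi$.

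For each $(y,z)$ occurring in $\Sigma'$, let $\theta^*$ be the largest $\theta_{xz}$ with $(x,y,z)\in\Sigma'$. These triples are all active exactly when $\xi_{yz}>\theta^*$. Let $j$ be the number of levels $\ell$ with $0<\xi_{yz}-\theta^*\le2^{-\ell}$. If the triples are all active, only these levels contribute to their potential. Each level contributes at most $48q$, because $z$ is not crowded.

For every $i\ge0$ we have $\Pr[\xi_{yz}>\theta^*,\ j\ge i]\le2^{-i-1}$. Hence
$$\mathbb E\Big[\mathbb I[\xi_{yz}>\theta^*]\,(3/2)^j\Big]\le\frac12+\sum_{i\ge1}\frac12\Big(\frac32\Big)^{i-1}2^{-i-1}=1.$$
Independence over $(y,z)$ gives
$$\mathbb E\Big[\mathbb I[\Sigma'\text{ is active}]\,(3/2)^{\phi(\Sigma')/(48q)}\Big]\le1.$$
So the probability that $\Sigma'$ is active with $\phi(\Sigma')>96q(4Mw+kh^2)$ is at most $2^{-4Mw-kh^2}$.

There are at most $2^{3Mw}$ views and at most $(4Mn^{h+1})^k\le2^{kh^2/2}$ labelings of $k$ ports. A union bound over these and over $k$ finishes the proof. ∎

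*Proof of Theorem 4.1.* Fix an input satisfying Lemmas 4.2–4.4. Regard each initial symbol, and each result of a numerical instruction or transfer, as a separate value. Call a value *relevant* if it contains a symbol $r_{xy}$ with $(x,y)\in X\times Y$ and contributes to a final output $(x',z)\in X\times Z$.

Nothing cancels, and all symbols in output $(x',z)$ involve $x'$. Hence $x=x'$ for every such symbol and output. A relevant value $v$ thus has a unique row $x$. Let $S(v)\subseteq Y$ index its symbols $r_{xy}$, and let $T(v)\subseteq Z$ index the outputs $(x,z)$ to which it contributes. The box $\{x\}\times S(v)\times T(v)$ is active, so
$$\min(|S(v)|,|T(v)|)<h.\tag{4}$$

Label each relevant entry having $|S(v)|\le h$ by $(x,S(v))$. Label each relevant exit having $|T(v)|\le h$ by $(x,T(v))$. If $v$ feeds $v'$, then $S(v)\subseteq S(v')$, so every covered box is active.

*Every active triple is covered by some segment.* Follow a path from the symbol $r_{xy}$ to output $(x,z)$, and break it at stores and at segment boundaries crossed in fast memory. This gives relevant values $v_0,\dots,v_d$, where $v_i$ is an entry feeding the exit $v_{i+1}$ of one segment. We have $|S(v_0)|=1$, and $|T(v_d)|=1$ because outputs are write-only. Take the last $i<d$ with $|S(v_i)|\le h$. Either $i+1=d$, or (4) applies with $|S(v_{i+1})|>h$. In both cases $|T(v_{i+1})|\le h$, so both ports are labeled and the triple is covered.

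*Each segment covers potential $O(M\sqrt{MwL})$.* Let $k_x$ be the number of its ports labeled with row $x$, so that $\sum_xk_x\le4M$. Put $k_0=\sqrt{Mw/L}$. By Lemma 4.3, rows with $k_x\le k_0$ contribute
$$O(Lk_0M+qhM).$$
There are at most $4M/k_0$ other rows. Divide them into at most $4M/(k_0q)+1$ groups of at most $q$ rows, and apply Lemma 4.4 to the labels of each group separately. These rows contribute
$$O\big(M^2w/k_0+Mqw+Mqh^2+Mq^2\big).$$
Since $h=O(w)$, $2^L\le M^{1/12}$ and $w\le M^{1/6}$, each of $qw$, $qh^2$ and $q^2$ is $O(\sqrt{Mw})$. This proves the claim.

There are at most $W/M+1=O(W/M)$ segments, since $M\le n^2\le2W$. Only active triples have potential, so Lemma 4.2(a) gives $W\sqrt{MwL}=\Omega(n^3L)$. Together with $W\ge n(n-1)$, this is the first bound.

For the second bound, list the $F_x$ instructions and $W_x$ transfers that create relevant values of row $x$. Suppose $W_x\le n^2$, and encode the list as follows.

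- For an instruction, give its type and fast-memory addresses. Flag any irrelevant operand, which contains no symbol from $X\times Y$.
- For a load, give its destination and either the index $y$ of an initial symbol or the position of an earlier store in the list.
- For a store, give its source and, if it writes an output, the column $z$.

These $O(F_x\log M+W_x\log n)$ bits determine the active triples of row $x$.

Any prescribed pattern of active triples in a row has probability at most $(3/4)^{m^2}$. The probability that some row's pattern has an encoding shorter than $m^2/3$ bits is therefore at most $m2^{m^2/3+1}(3/4)^{m^2}=o(1)$, and we choose the input to avoid this event too. Then $F_x\log M+W_x\log n=\Omega(n^2)$ for every row, the case $W_x>n^2$ being immediate. The lists are disjoint, so summing over $x$ completes the proof. ∎

### 4.2 Cost Analysis.

**Theorem 4.5.** *Let $w\ge2\log n$ and $w^2\le M\le n^2$. The coded algorithm computes PaLD with $F=O(n^3)$ and*
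$$W\le2\sqrt{1+2\eta}\,\Big(\eta+\sqrt{\eta+\eta^2}\Big)\frac{n^3}{\sqrt M}+O\Big(\frac{n^3}{M^{3/4}}+n^2\Big).\tag{5}$$
*The tabulated variant has*
$$F=O\Big(\frac{n^3}{\log M}\Big),\qquad W=O\left(n^3\sqrt{\frac{\log M}{wM}}+n^2\right).$$

*Proof.* To compute $\kappa_{\mathcal Q}(x,\cdot)$, sort the distances from $x$ to $\mathcal Q$ in fast memory and locate each $d_{xy}$ by binary search. There are $O(n^3/P)$ codes in all. Computing and packing them takes $O(n^3/P)$ transfers and $O(n^3\log M/P)$ instructions. Note that $\sqrt M\le P\le M$.

The total numbers of row and column blocks satisfy $N_a\le n/a+2n/P$ and $N_b\le n/b+2n/P$. Put $\alpha=\eta$ in the first pass and $\alpha=1+\eta$ in the second. A tile occupies at most $(1+2\eta)ab+O(1)$ words. For each $y$ it reads $\alpha|\mathcal X|+\eta|\mathcal Z|+O(1)$ words.

Choose $\alpha a=\eta b$ and $(1+2\eta)ab=M-\Theta(\sqrt M)$, which leaves room for the streamed vectors, and round $a,b$ down. Since $w\le\sqrt M$, we have $a=\Omega(M^{1/4})$, and also $b=\Omega(\sqrt M)$. Initializing and writing tiles costs $O(n^2)$. One pass therefore moves at most
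$$n^3\Big(\frac\alpha b+\frac\eta a\Big)+O\Big(\frac{n^3}P\Big)=2\sqrt{\alpha\eta(1+2\eta)}\,\frac{n^3}{\sqrt M}+O\Big(\frac{n^3}P\Big)$$
words. Adding the two passes gives (5).

For the tabulated variant, shrink $a$ and $b$ by a constant factor to make room for the sorted orders and masks. The data for one group and one table take $O(f\sqrt M)=o(M)$ words. Communication grows by at most a constant factor. The stated bound on $W$ follows because $\eta=\Theta(\log M/w)$ and $M^{-3/4}\le\sqrt{\eta/M}$.

Sorting the tiles takes $O(n^2\log M)$ instructions. One group in one tile takes
$$O\big(|\mathcal X||\mathcal Z|+|\mathcal X|2^f+|\mathcal Z|f\log f\big).$$
Over all tiles this is $O(n^2+n2^fN_b+nN_af\log f)=O(n^2)$. There are $\lceil n/f\rceil$ groups, which gives the bound on $F$. ∎

Since $\eta\le1/2+o(1)$, the constant in (5) is at most $\sqrt2+\sqrt6+o(1)<3.9$, compared with $4\sqrt2\approx5.7$ in [11]. It is below $2$ for $\eta\le1/4$ and tends to zero with $\eta$.

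For $M\ge w^6$, Theorem 4.1 shows that the tabulated variant has optimal communication among additive algorithms, up to a constant factor. Its operation count is also optimal among additive algorithms with $W=o(n^3/\log n)$.

We turn to the split algorithm. Its last level needs the following weighted form of the triangle enumeration bound of Pagh and Silvestri [20]. We include a proof for single-word transfers, using resident batches of edges as in [15]. Throughout, edge membership is tested in a global $n\times n$ array, which is marked and cleared in $O(|E|)$ steps per call.

**Lemma 4.6.** *Let $m\ge M$. All triangles of a graph with at most $m$ edges can be processed with $O(m^{3/2}/\sqrt M+m\log n)$ transfers and $O(m^{3/2}\log n)$ instructions.*

*Proof.* Put $\Delta=\sqrt{mM}$. At most $2m/\Delta$ vertices have degree above $\Delta$. For each in turn, find its triangles by scanning all edges, process them, and delete the vertex. This costs $O(m^2/\Delta)=O(m^{3/2}/\sqrt M)$.

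Pack the other vertices greedily into $O(m/\Delta)$ groups of total degree at most $2\Delta$. For each group, list its incidences $(v,y)$ together with $d_{vy}$ and $r_{vy}$, sorted by $y$. For each pair of groups, possibly equal, cut the edges between them into batches of $cM$ edges and one remainder, where $c$ is a small constant. There are $O(m/M+(m/\Delta)^2)=O(m/M)$ batches, and this preparation costs $O(m\log n)$.

Keep a batch and its output entries in fast memory, and scan the two lists in order of $y$. For each $y$, retain only the incidences at endpoints of batch edges. They fit in fast memory and suffice to process every triangle through $y$ whose shortest side is opposite $y$ and in the batch. A batch moves $O(\Delta+M)=O(\Delta)$ words, which gives the transfer bound.

Attach each batch edge to an endpoint of smaller degree, and examine it only when that endpoint is adjacent to $y$. The number of examinations is at most $\sum_{xz}\min(\deg x,\deg z)$. Edges with an endpoint of degree at most $\sqrt m$ contribute at most $m^{3/2}$ to this sum. Each vertex has at most $2\sqrt m$ neighbors of degree above $\sqrt m$, so the other edges also contribute $O(m^{3/2})$. Each lookup within a batch takes $O(\log n)$ instructions. ∎

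We use the following bound of Uznański [21, Theorem 1.1], which extends OpenAI's square bound [19]. See also [2, Theorem 1.2].

> For fixed $k\ge1$ and $\varepsilon>0$, an $N^k\times N$ matrix can be multiplied by an $N\times N$ matrix by a recursive bilinear algorithm over $\mathbb Q$ with $O(N^{1+k+1/(4k)+\varepsilon})$ operations.

A bilinear algorithm remains valid when its scalars are square blocks. With blocks of side $\Theta(\sqrt M)$, each operation costs $O(M)$ transfers and $O(M^{3/2})$ instructions; compare [5].

**Theorem 4.7.** *Fix $0<\mu<4\sqrt3-6$ and $\varepsilon>0$, and let $M=\Theta(n^\mu)$. The split algorithm computes PaLD with*
$$W=O(n^{e(\mu)+\varepsilon}),\qquad F=O(n^{e(\mu)+\mu/2+\varepsilon}),$$
*where*
$$e(\mu)=\begin{cases}\dfrac{21}8-\dfrac\mu{16},&\mu\le\dfrac25,\\[2ex]\dfrac{18-2\mu+\sqrt{12+6\mu^2}}8,&\mu\ge\dfrac25.\end{cases}$$
*Throughout this range, $e(\mu)<3-\mu/2$.*

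*Proof.* Put $\tau=3-e(\mu)$, $\nu=1-\mu/2$ and $k=1+\max(0,\mu-\tau)/\nu$.

For $\mu\le2/5$ we have $\tau=3/8+\mu/16\ge\mu$, so $k=1$. For $\mu\ge2/5$ we have $\tau\le\mu$, and $\tau$ is the smaller root of
$$4(1-2\tau)(1+\mu/2-\tau)=\nu^2.$$
In both cases
$$\frac{\nu}{4k}=1-2\tau,\tag{6}$$
and in particular $\tau<1/2$. The inequality $\tau>\mu/2$ is immediate in the first case. In the second it is equivalent to $\mu^2+12\mu<12$, that is, to $\mu<4\sqrt3-6$. This proves the last assertion.

Set
$$t=n^\tau,\quad g=\lceil n/t\rceil,\quad s=t^2/M,\quad J=\lceil\log s\rceil,\quad \bar s=\min(s,t),\quad N=n/\sqrt M.$$
Then $s>1$ for large $n$, and $Nt/\bar s=\Theta(N^k)$. At depth $j$ there are at most $2^j$ graphs, each with at most $n^2/2^j$ edges.

*Last level.* Apply Lemma 4.6 with $m=n^2/s\ge M$ to each of the $O(s)$ graphs. The total number of transfers is
$$O\big(n^3/\sqrt{sM}+n^2\log n\big)=O(n^3/t).$$

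*Direct work at the other levels.* Sorting, step 2 and the scans within chunks cost $O(|E|(g+\log n))$ per graph. This is $O(n^3/t)$ per level.

*Matrix products.* At depth $j<J$ we have $2^j<s$. After step 2, a graph has at most $\min(n,2nt/2^j)$ vertices and at most $4nt/2^j$ chunks.

If $2^j\le\bar s$, cut each product into $O(\bar s/2^j)$ products of an $(nt/\bar s)\times n$ matrix by an $n\times n$ matrix, padding with zeros. The level moves
$$O\big(\bar s\,MN^{1+k+1/(4k)+\varepsilon}\big)=O\big(n^2t\,N^{1/(4k)+\varepsilon}\big)\tag{7}$$
words.

Otherwise $t<2^j<s$. For large $n$ this forces $\tau\ge\mu$, so $k=1$. All three dimensions are $O(nt/2^j)$, and $nt/2^j>nM/t\ge\sqrt M$. Square multiplication gives
$$O\big(2^jM(Nt/2^j)^{9/4+\varepsilon}\big)=O\big(tMN^{9/4+\varepsilon}\big),$$
which is again (7). In both cases the bound also covers writing down the factors.

By (6), the quantity in (7) is $O(n^{3-\tau}N^\varepsilon)$. Summing over $O(\log n)$ levels and two passes proves the bound on $W$. For each part, the instruction count is at most $O(\sqrt M\log n)$ times the transfer bound used above, which gives $F$. ∎

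For example, at $\mu=1/4$, $1/2$ and $3/4$, the communication exponents of [11] are $2.875$, $2.75$ and $2.625$. Theorem 4.7 lowers them to less than $2.610$, $2.585$ and $2.553$.

A polynomial saving does not depend on the recent multiplication bounds. With only a square bilinear algorithm of exponent $2<\omega_0<3$, the bound (7) becomes $O(tMN^{\omega_0})$. Balancing it against $n^3/t$ gives
$$W=O\big(n^{(3+\omega_0)/2}M^{-(\omega_0-2)/4}\log n\big)\qquad\text{for }M\le n^{2(3-\omega_0)/(4-\omega_0)}.$$

Cancellation does not require long words either. Round each $r_{xy}\ge n^{-2}$ to a multiple of $2^{-w}n^{-2}$, and clear the denominators of the fixed bilinear formulas. The recursion has depth $O(\log n)$, so after scaling all intermediate values are integers of $O(w)$ bits. At a constant-factor cost, the focus sizes are then exact and every cohesion value has relative error at most $2^{-w}$.

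## 5 Shared-Memory Parallel Algorithms.

Suppose that $p$ threads have private fast memories of $M$ words and communicate through slow memory. Write $W^*=n^3\sqrt{\log M/(wM)}+n^2$.

**Corollary 5.1.** *Let $w\ge2\log n$, $w^6\le M\le n^2$ and $p\le n^2/M$. In every additive algorithm, some thread moves $\Omega(W^*/p)$ words on some input. The tabulated coded algorithm can be run with $O(W^*/p)$ transfers and $O(n^3/(p\log M))$ instructions per thread, with $O(1)$ barriers and no write conflicts.*

*Proof.* Cut each thread's execution into segments, and include the thread's identity in the view. There are still at most $p(2^w+1)^{2M}\le2^{3Mw}$ views. If $W$ is the total traffic, there are at most $W/M+p=O(W/M)$ segments. The proof of the first bound in Theorem 4.1 now applies unchanged.

For the upper bound, run coding, packing and tile evaluation as separate phases of each pass, storing all $O(n^3/P)$ codes. A task is the coding of one point against one panel, the packing of one vector, or the evaluation of one tile. Reciprocals and diagonal entries are computed in further phases with one task per row. Tasks in a phase write disjoint words.

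Each task takes $O(n\sqrt{\eta M}+M)$ transfers and $O(nM/\log M)$ instructions. Since $p\le n^2/M$, each is an $O(1/p)$ fraction of the corresponding total bound. Give a task the sum of these two fractions as its load, and assign tasks greedily to the least loaded thread. Every thread receives load $O(1/p)$. ∎

## 6 Conclusion.

The 3NL bound is not the communication complexity of PaLD. For additive algorithms with $w\ge2\log n$ and $w^6\le M\le n^2$, that complexity is $\Theta\big(n^3\sqrt{\log M/(wM)}+n^2\big)$, and it is attained with $O(n^3/\log M)$ operations. With fast matrix multiplication, communication falls by a polynomial factor for $M=n^\mu$ and $0<\mu<4\sqrt3-6$.

We have no matching lower bound for the split algorithm, and its constants are inherited from asymptotically fast multiplication. Whether a polynomial saving is possible for larger caches, in particular for $M\ge n$, remains open.
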